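# How far uniform priors on convex sets improve prediction for mean-mixtures of normal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a normal mean restricted to a convex set, the Bayes predictive density for the uniform prior on that set never has larger Kullback–Leibler risk than the minimum risk equivariant (MRE) density. Bhagwat and Marchand extended this to mean-mixtures of spherical normal distributions when the set is a cylinder along the mixing direction. We show that, in dimension $d\ge4$ and with a finite fourth moment for the observable, the property holds for all convex sets if and only if the observed and future vectors are normal with proportional covariance matrices. In every other case it fails on cones arbitrarily close to such cylinders. For $d\ge5$, the equivalence needs only a finite MRE risk in place of the moment condition. For $d\ge2$, the worst risk over convex sets is finite exactly when the observable has a moment of order $d-1$. For identically distributed vectors, we determine this risk up to a term bounded in $d$ in two models. It exceeds the MRE risk by an explicit multiple of $\sqrt d$ in the skew-normal case, and is asymptotically twice the MRE risk under exponential mixing.

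## 1. Introduction

This paper concerns predictive density estimation for mean-mixtures of normal (MMN) distributions with a location parameter known to lie in a convex set $K$. An MMN vector is a normal vector plus a random multiple of a fixed direction $a$, and the multivariate skew-normal family [1] is the best known example. The obvious way to use the restriction is to truncate the uniform prior to $K$. We ask when the resulting Bayes predictive density is at least as good as the MRE density, which ignores the restriction.

For spherical normal models it always is. Hartigan [6] proved the corresponding statement for point estimation under quadratic loss. Fourdrinier, Marchand, Righi and Strawderman [5] proved it for prediction under Kullback–Leibler (KL) loss. Further positive results cover lower bounded univariate location parameters [8] and restricted differences of normal means [10]. For MMN models, Bhagwat and Marchand [2, Section 4.3] obtained dominance for all mixing distributions, provided that $K$ is a convex cylinder with axis $a$. The restriction then involves only the normal coordinates, and [5] applies. Their theorem leaves out balls, orthants and every other set that restricts the parameter along $a$. The closest negative results that we know are those of Kubokawa and Strawderman [9], where the truncated uniform prior can fail to be minimax for estimating linear combinations of positive location parameters under quadratic loss.

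Our main result, Theorem 2, shows that the cylinder assumption in [2] cannot be dropped for any non-normal MMN model when $d\ge4$ and the observable has four moments. Nothing is assumed about the mixing distribution of the future vector. For identically distributed vectors with four moments and nonzero skewness, three dimensions and an arbitrarily small tilt of the axis are enough (Theorem 1). We also measure how large the failure can be (Theorems 3 and 4).

The proof starts from two cylinders at whose vertex the two predictive densities have equal risk. If no convex perturbation of them raises the risk, the first and second variations must satisfy sign conditions. These force the characteristic function of the error, given the difference of the two vectors, to agree near the origin with that of a shifted and rescaled copy of the error. We show that this implies normality.

Section 2 sets up the problem and gives a formula for the risk at the vertex of a cone. Section 3 contains the perturbation arguments and the characterization. Section 4 treats the worst-case risk, and Section 5 evaluates it for three mixing distributions from [2]. Two technical lemmas are proved in the Appendix.

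## 2. Preliminary results and definitions

We write $\phi_k$ for the $N_k(0,I_k)$ density, $\phi$ and $\Phi$ for the $N(0,1)$ density and cdf, and $N,N',N''$ for independent $N(0,1)$ variables. Put $M=\phi/\Phi$ and $\gamma_k=\mathbb E\,M(N)^k$. By Sampford [12],
$$-1<M'<0<M''. \tag{1}$$
The identities $M'(x)=-xM(x)-M(x)^2$ and $\mathbb E\,M'(N)=\mathbb E\,NM(N)$ give $\mathbb E\,M'(N)=-\gamma_2/2$. The letter $C$ denotes finite constants that may depend on the model.

### 2.1. The model

As in [2, Section 4], $X$ and $Y$ are independent with
$$X\mid V_1\sim N_d(\theta+V_1a,\sigma_X^2I_d),\qquad Y\mid V_2\sim N_d(\theta+V_2a,\sigma_Y^2I_d).$$
The vector $a\ne0$, the variances, and the distributions of the real variables $V_1,V_2$ are known.

Invertible linear maps preserve KL loss, convexity and uniform priors. We may therefore rotate $a$ onto the first axis and divide by $\sigma_X$. This gives the canonical form used in [2]:
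$$X-\theta=(\xi,Z),\quad Y-\theta=(\eta,\sigma Z'),\qquad \xi=\lambda V_1+\varepsilon_1,\quad \eta=\lambda V_2+\sigma\varepsilon_2 .$$
Here $\lambda=\|a\|/\sigma_X$ and $\sigma=\sigma_Y/\sigma_X$. The variables $\varepsilon_1,\varepsilon_2\in\mathbb R$ and $Z,Z'\in\mathbb R^{d-1}$ are standard normal, and are independent of each other and of $V_1,V_2$.

Let $p,q,r,p_1$ be the densities of $X-\theta$, $Y-\theta$, $Y-X$ and $\xi$. Write $t=(t_1,t_{(2)})$ for points of $\mathbb R\times\mathbb R^{d-1}$, and set
$$D=\eta-\xi,\qquad c=\sqrt{1+\sigma^{-2}},\qquad \mu=\mathbb E\xi,\qquad v=\operatorname{Var}\xi,$$
the last two when they exist.

### 2.2. The prediction problem

All sets $K$ below are closed and convex with non-empty interior. The Bayes predictive density for the uniform prior on $K$ is
$$\hat q_K(y;x)=\frac{\int_Kp(x-t)\,q(y-t)\,dt}{\int_Kp(x-t)\,dt}.$$
The choice $K=\mathbb R^d$ gives the MRE density $\hat q_U(y;x)=r(y-x)$. Its KL risk is a constant $R_U\in[0,\infty]$.

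By translation, it suffices to study the risk at $\theta=0$ for sets containing $0$, and all expectations are taken at $\theta=0$. With $L_X(t)=p(X-t)/p(X)$ and $L_Y(t)=q(Y-t)/q(Y)$, this risk is
$$R(K)=\mathbb E\log\frac{q(Y)}{\hat q_K(Y;X)}=\mathbb E\log\frac{\int_KL_X}{\int_KL_XL_Y}. \tag{2}$$
Define the worst-case risk
$$W_d=\sup_{K\ni0}R(K)\ \ge R_U .$$
Thus $W_d=R_U$ means that truncating the uniform prior never increases the risk, at any point of any convex set. For spherical normal models, this is the theorem of [5]. If $R(K)>R_U$, then $\hat q_K$ does not dominate $\hat q_U$ and is not minimax on $K$.

Joint convexity of KL divergence, applied to the mixing variables, gives
$$-\mathbb E\log L_X(t)\le\frac{\|t\|^2}{2},\qquad -\mathbb E\log L_Y(t)\le\frac{\|t\|^2}{2\sigma^2}. \tag{3}$$
Since $\hat q_U(\cdot\,;x)$ is the mixture of $q(\cdot-t)$ with weight $p(x-t)$, convexity and (3) give $R_U\le(v+d-1)/\sigma^2$ when $v<\infty$.

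### 2.3. Risk at the vertex of a cone

Assume $v<\infty$. Let $P_*$ be the distribution of $\xi-\mu$, and let $P_D$ be the conditional distribution of $c\{\xi-\mathbb E(\xi\mid D)\}$ given $D$. For a functional $J$ of centred distributions on $\mathbb R$, put
$$\Delta J=\mathbb E\,J(P_D)-J(P_*).$$
Most of our functionals are expectations involving i.i.d. variables $S_0,S_1,S_2\sim P$, the differences
$$U_1=S_0-S_1,\qquad U_2=S_0-S_2,$$
and independent normal variables. For these, $\Delta$ compares two *schemes*. In one, $P=P_*$. In the other, $D$ is drawn first and $P=P_D$. We write $\mu_j(P)$ for the $j$th moment of $P$.

**Lemma 1.** *Suppose that $v<\infty$ and that $K$ is a cone with vertex $0$. With $Z_0,Z_1$ independent $N_{d-1}(0,I)$, define*
$$\Psi_K(P)=\mathbb E\log\mathbb P\{(U_1,Z_0-Z_1)\in K\mid S_0,Z_0\}.$$
*Then $R_U-R(K)=\Delta\Psi_K$, with the value $-\infty$ allowed.*

**Proof.** We have $\hat q_K(y;x)=\hat q_U(y;x)\,\pi(x,y)/\pi(x)$, where
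$$\pi(x)=\int 1_K(x-e)\,p(e)\,de,\qquad \pi(x,y)=\int1_K(x-e)\,\frac{p(e)\,q(e+y-x)}{r(y-x)}\,de .$$
Both are at most one. Clearly $\mathbb E\log\pi(X)=\Psi_K(P_*)$. This is finite because $\log p(x)\ge-C(1+\|x\|^2)$.

The second integral is taken against the conditional density of $X$ given $Y-X$. Under this density the coordinates are independent. The first has the distribution of $\xi$ given $D$, and the others are normal with variance $c^{-2}$. As $cK=K$, we get $\mathbb E\log\pi(X,Y)=\mathbb E\,\Psi_K(P_D)$. The result follows since $R_U<\infty$. ∎

## 3. Non-dominance results

We perturb the two cones
$$C_1=\{t:t_2\ge0,\ t_3\ge0\},\qquad C_2=\{t:t_4\ge0\}.$$
Both are cylinders with axis $a$, so both are covered by the dominance theorem of [2].

### 3.1. Tilted cylinders

For $d\ge3$, let
$$K_{\alpha,\beta}=\{t:\ t_2+\alpha t_1\ge0,\ t_3+\beta t_1\ge0\}.$$
This is a cylinder with axis $(1,-\alpha,-\beta,0,\dots,0)$.

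**Lemma 2.** *Let $d\ge3$ and $\mathbb EV_1^4<\infty$. Suppose that $R(K_{\alpha,\beta})\le R_U$ for all $(\alpha,\beta)$ in a neighbourhood of $(0,0)$. Then $\Delta\mu_2\ge0$. If $\Delta\mu_2=0$, then also $\Delta\mu_4\ge0$.*

**Proof.** *Step 1: variation in $\beta$.* Put $W=N'+\alpha S_0$, and let $F(x)=\int\Phi(x-\alpha s)\,P(ds)$ be its cdf. Then $-\log F(W)$ is standard exponential, and
$$\Psi_{K_{\alpha,\beta}}(P)=\mathbb E\log\mathbb E\{\Phi(N'+\alpha U_1)\,\Phi(N+\beta U_1)\mid S_0,N',N\}.$$
Let $\mathcal G=\sigma(P,S_0,N')$ and $L=\Phi(W-\alpha S_1)/F(W)$, so that $\mathbb E(L\mid\mathcal G)=1$. Write $\tilde{\mathbb E}$ for expectation under the probability with density $L$. In either scheme,
$$\mathbb E\,\Psi_{K_{\alpha,\beta}}(P)=-1+\tilde{\mathbb E}\log\tilde{\mathbb E}\{\Phi(N+\beta U_1)\mid\mathcal G,N\}.$$

Given $P$, the variable $W_1=N''+\alpha S_1$ is an independent copy of $W$. Hence, for $g$ of at most quadratic growth,
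$$\tilde{\mathbb E}\,g(S_1)=\mathbb E\,\frac{g(S_1)1\{W_1\le W\}}{F(W)}=-\mathbb E\{g(S_1)\log F(W_1)\}.$$
The distribution of $S_0$ is unchanged by $L$. So $\tilde{\mathbb E}U_1^2<\infty$ by the Cauchy–Schwarz inequality, and $\tilde{\mathbb E}U_1=\mathbb E\,\Gamma_\alpha(P)$, where
$$\Gamma_\alpha(P)=\mathbb E_P\{S_0\log F(W)\}.$$
Lemma 1 and Lemma 5 of the Appendix now give, for fixed $\alpha$,
$$R_U-R(K_{\alpha,\beta})=\beta\gamma_1\,\Delta\Gamma_\alpha+O(\beta^2).$$
Since $\beta$ may have either sign, $\Delta\Gamma_\alpha=0$ for all small $|\alpha|$.

*Step 2: integration in $\alpha$.* Consider the cumulative entropy [4] of $W$, namely $\mathcal E_\alpha(P)=-\int F\log F\,dx$. We have
$$\partial_\alpha(-F\log F)(x)=\{1+\log F(x)\}\int s\,\phi(x-\alpha s)\,P(ds).$$
The integral of this over $x$ is $\Gamma_\alpha(P)$, and the integral of its absolute value is at most $\mu_2(P)^{1/2}$. As $\mathcal E_0$ does not depend on $P$, Fubini's theorem gives $\Delta\mathcal E_\alpha=0$ for small $|\alpha|$.

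Let $F_*$ and $F_D$ be the versions of $F$ for $P_*$ and $P_D$. By concavity,
$$-F_D\log F_D+F_*\log F_*\le(1+\log F_*)(F_*-F_D).$$
Uniformly in $|\alpha|\le1$ we have $F_*(x)\ge\frac12\Phi(x-C)$, and hence $|\log F_*(x)|\le C(1+x^2)$. We may therefore integrate the last display over $x$ and $D$ to obtain
$$0\le\Delta\,\mathbb E\,k_\alpha(\alpha S_0), \tag{4}$$
where
$$k_\alpha(t)=\int\{1+\log F_*(x)\}\{\Phi(x)-\Phi(x-t)\}\,dx .$$

*Step 3: expansion in $\alpha$.* Differentiating under the integral shows that $|k_\alpha^{(j)}(t)|\le C(1+t^2)$ for $1\le j\le5$ and $|\alpha|\le1$. So $k_\alpha(t)$ differs from its Taylor polynomial of degree four at $0$ by at most $C\min(|t|^5,t^4)$. By dominated convergence, (4) becomes
$$0\le\sum_{j=2}^4\frac{\alpha^j}{j!}\,k_\alpha^{(j)}(0)\,\Delta\mu_j+o(\alpha^4).$$
Also by dominated convergence, $k_\alpha^{(j)}(0)\to k_0^{(j)}(0)=\mathbb E\,M^{(j-2)}(N)$ as $\alpha\to0$. By (1), these limits are positive, negative and positive for $j=2,3,4$.

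Thus $\Delta\mu_2\ge0$. If $\Delta\mu_2=0$, the two signs of $\alpha$ give $\Delta\mu_3=0$, and then $\Delta\mu_4\ge0$. ∎

This already settles skewed models with identically distributed $X$ and $Y$, including those with half-normal or Gamma mixing.

**Theorem 1.** *Let $d\ge3$ and let $X$ and $Y$ be identically distributed. Suppose that $\mathbb EV_1^4<\infty$ and $\mathbb E(V_1-\mathbb EV_1)^3\ne0$. Then there are pairs $(\alpha,\beta)$ arbitrarily close to $(0,0)$ with $R(K_{\alpha,\beta})>R_U$.*

**Proof.** Here $c^2=2$ and $\xi+\eta=2\xi+D$. Therefore
$$\Delta\mu_2=\tfrac12\,\mathbb E\operatorname{Var}(\xi+\eta\mid D)-v=-\tfrac12\operatorname{Var}\mathbb E(\xi+\eta\mid D).$$
This is negative, because $\operatorname{Cov}(\xi+\eta,D^2)=2\lambda^3\,\mathbb E(V_1-\mathbb EV_1)^3\ne0$. The result follows from Lemma 2. ∎

### 3.2. Bent half-spaces

Let $\mathcal H$ be the class of convex $C^1$ functions on $\mathbb R$ that are affine near $+\infty$ and near $-\infty$. For $h\in\mathcal H$, fix a constant $b$ such that $h(s)-sh'(s)+b\ge0$ for all $s$, and put
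$$f(u,\rho)=\rho\{h(u/\rho)+b\},\qquad\rho>0.$$
This function is convex, positively homogeneous and nondecreasing in $\rho$. It is also Lipschitz, so it extends to $\rho=0$. For $d\ge4$ and $\epsilon>0$, the set
$$K^h_\epsilon=\Big\{t:\ t_4\ge\epsilon f\Big(t_1,\sqrt{t_2^2+t_3^2}\Big)\Big\}$$
is therefore a convex cone.

Let $\varphi$ and $\varphi_D$ be the characteristic functions of $P_*$ and $P_D$.

**Lemma 3.** *Let $d\ge4$ and assume the hypotheses of Lemma 2. Suppose also that, for each $h\in\mathcal H$, we have $R(K^h_\epsilon)\le R_U$ for all small $\epsilon>0$. Then, almost surely, $\mu_2(P_D)=v$ and $\varphi_D=\varphi$ on a non-random neighbourhood of $0$.*

**Proof.** Let $G_0,G_1,G_2$ be i.i.d. $N_2(0,I_2)$, and set $\rho_j=\|G_0-G_j\|$ and $T_j=f(U_j,\rho_j)$. Then
$$\Psi_{K^h_\epsilon}(P)=\mathbb E\log\mathbb E\{\Phi(N-\epsilon T_1)\mid S_0,G_0,N\}.$$
Given $(P,S_0,G_0)$, the variables $T_1,T_2$ are i.i.d. Lemmas 1 and 5 thus yield
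$$0\le-\epsilon\gamma_1\,\Delta\mathbb ET_1+\frac{\epsilon^2\gamma_2}{4}\big(\Delta\mathbb ET_1^2-2\,\Delta\mathbb ET_1T_2\big)+o(\epsilon^2). \tag{5}$$

We shall pass from $\mathcal H$ to the class $\mathcal H'$ of convex $C^2$ functions with bounded second derivative. For $h\in\mathcal H'$, let $h_n\in\mathcal H$ agree with $h$ on $[-n,n]$ and be affine on both sides. Then, uniformly in $n$,
$$|\rho_j\,h_n(U_j/\rho_j)|\le C(\rho_j+U_j^2/\rho_j). \tag{6}$$
Since $\|x\|^{-1}$ is locally integrable in the plane, $\mathbb E(\rho_j^{-1}\mid G_0)\le2$. Also $\rho_1,\rho_2$ are independent given $G_0$, and $\mathbb EU_j^4<\infty$. So the bounds (6) for $j=1,2$, and their product, are integrable in both schemes. (The need for two coordinates in $\rho_j$ is the reason for assuming $d\ge4$.)

*Step 1: first order.* By (5), $\Delta\mathbb E\{\rho_1h(U_1/\rho_1)\}\le0$ for $h\in\mathcal H$. By (6), the same holds for $h\in\mathcal H'$. The choice $h(s)=s^2$ gives $2\,\mathbb E\rho_1^{-1}\,\Delta\mu_2\le0$. With Lemma 2, we obtain $\Delta\mu_2=0$.

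For $g\in C_c^\infty(\mathbb R)$ and small $|\delta|$, the function $s^2+\delta g(s)$ belongs to $\mathcal H'$. Taking both signs of $\delta$ gives $\Delta\mathbb E\{\rho_1g(U_1/\rho_1)\}=0$. By Lemma 6 of the Appendix, with $\Lambda(B)=\mathbb E\{\rho_11_B(\rho_1)\}$,
$$U_1\text{ has the same distribution in the two schemes.} \tag{7}$$
In particular,
$$0=\tfrac12\,\Delta\mathbb EU_1^4=\Delta(\mu_4+3\mu_2^2)=\Delta\mu_4+3\operatorname{Var}\mu_2(P_D).$$
Lemma 2 gives $\Delta\mu_4\ge0$. Hence $\mu_2(P_D)=v$ almost surely.

*Step 2: second order.* By (7), $\Delta\mathbb ET_1=\Delta\mathbb ET_1^2=0$, so (5) gives $\Delta\mathbb ET_1T_2\le0$. The terms of $T_1T_2$ that contain $b$ involve at most one $U_j$, and they contribute nothing by (7). Therefore the symmetric bilinear form
$$Q(g,h)=\Delta\mathbb E\{\rho_1\rho_2\,g(U_1/\rho_1)\,h(U_2/\rho_2)\}$$
satisfies $Q(h,h)\le0$ on $\mathcal H$. By (6), it does so on $\mathcal H'$ as well. Moreover,
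$$Q(s,s)=\Delta\mu_2=0,\qquad Q(s^2,s^2)=\mathbb E\{(\rho_1\rho_2)^{-1}\}\;\Delta(\mu_4+3\mu_2^2)=0 .$$

Let $g\in C_c^\infty(\mathbb R)$. Applying the inequality to $s^2+\delta g$, for small $\delta$ of both signs, gives $Q(s^2,g)=0$. Applying it to $h+\ell s$, for all real $\ell$, gives $Q(s,h)=0$ for every $h\in\mathcal H'$. Taking differences, $Q(s,g)=0$.

For $j=1,2$, we can now apply Lemma 6 with
$$\nu(B)=\Delta\mathbb E\{U_1^j1_B(U_2)\},\qquad\Lambda(B)=\mathbb E\{\rho_1^{1-j}\rho_2\,1_B(\rho_2)\}.$$
Together with (7), this gives
$$\Delta\mathbb E\{U_1^je^{i\omega U_2}\}=0\qquad(j=0,1,2;\ \omega\in\mathbb R). \tag{8}$$

*Step 3: equality in the Cauchy–Schwarz inequality.* For a centred distribution with variance $v$ and characteristic function $\varphi$, the three expectations in (8) are $|\varphi|^2$, $-i\varphi'\bar\varphi$ and $(v\varphi-\varphi'')\bar\varphi$. Hence
$$\mathbb E|\varphi_D|^2=|\varphi|^2,\qquad\mathbb E\,\varphi_D'\bar\varphi_D=\varphi'\bar\varphi,\qquad\mathbb E\,\varphi_D''\bar\varphi_D=\varphi''\bar\varphi .$$
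Since $|\varphi_D'|^2\le v$ and $|\varphi_D''|\le v$, we may differentiate the second identity. Subtracting the third gives $\mathbb E|\varphi_D'|^2=|\varphi'|^2$. Expanding the square, we find
$$\mathbb E\,|\varphi\,\varphi_D'-\varphi'\varphi_D|^2=0\qquad\text{for every }\omega .$$
By continuity, almost surely $(\varphi_D/\varphi)'=0$ throughout an interval around $0$ on which $\varphi$ does not vanish. As $\varphi_D(0)=\varphi(0)=1$, the result follows. ∎

### 3.3. A characterization of normality

The conclusion of Lemma 3 leaves the regression of $\xi$ on $D$ unspecified. We show that it is linear. The last step is then the classical argument for linear regression with constant conditional variance (see [7]).

**Lemma 4.** *If $v<\infty$ and the conclusion of Lemma 3 holds, then $\xi$ and $\eta$ are normal and $\operatorname{Var}\eta=\sigma^2v$.*

**Proof.** Translating $\xi$ only translates $D$, so assume $\mu=0$. Put $m(z)=c\,\mathbb E(\xi\mid D=z)$. For small $|\omega|$ and almost every $z$,
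$$\mathbb E(e^{i\omega c\xi}\mid D=z)=\varphi(\omega)\,e^{i\omega m(z)} . \tag{9}$$

Fix such an $\omega\ne0$ with $\varphi(\omega)\ne0$. For $J_0=1$, $J_1=c\xi$ and $J_2=e^{i\omega c\xi}$, define
$$f_j(z)=\mathbb E\Big\{J_j\,\frac1\sigma\,\phi\Big(\frac{z+\xi-\lambda V_2}{\sigma}\Big)\Big\}.$$
These functions are entire and satisfy $|f_j(z)|\le C\exp\{(\operatorname{Im}z)^2/(2\sigma^2)\}$. On the real line, $f_0$ is the density of $D$, and $f_j/f_0=\mathbb E(J_j\mid D=z)$. By (9) and analytic continuation,
$$f_2=\varphi(\omega)\,f_0\,\exp(i\omega f_1/f_0)$$
away from the zeros of $f_0$.

A pole of $m=f_1/f_0$ would give the meromorphic function $f_2/f_0$ an essential singularity. So $m$ is entire, and $f_0,f_2$ have the same zeros with the same multiplicities. Both have order at most two. By Hadamard's factorization theorem, $m$ is a polynomial of degree at most two.

Suppose that the degree is two. Given $D$, the event $|c\xi-m(D)|\le\sqrt{2v}$ has probability at least $1/2$. If this event occurs and $|D|>z$ with $z$ large, then $|\xi|>2|D|$, and so $|\xi|>2z$ and $|\eta|>z$. Therefore
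$$\mathbb P(|\xi|>2z)\,\mathbb P(|\eta|\le z)\le\mathbb P(|D|>z)\le2\,\mathbb P(|\xi|>2z)\,\mathbb P(|\eta|>z).$$
Since $\mathbb P(|\xi|>2z)>0$, this is impossible for large $z$.

Thus $m(z)=m_0-\kappa z$. The variable $c\xi-m(D)=(c-\kappa)\xi+\kappa\eta-m_0$ has variance $v$. As $c>1$, this forces $\kappa\ne0$, and then $\mathbb E\eta^2<\infty$.

Let $A$ and $B$ be the logarithms, near $0$, of the characteristic functions of $\xi$ and $\eta$. Computing the joint characteristic function of $c\xi-m(D)$ and $D$ from (9), we get, for small $\omega$ and $\tau$,
$$A\big((c-\kappa)\omega-\tau\big)+B(\kappa\omega+\tau)-i\omega m_0=A(\omega)+A(-\tau)+B(\tau).$$
Applying $\partial_\omega\partial_\tau$ and $\partial_\omega^2$ at $\omega=0$ gives
$$\kappa B''(\tau)=(c-\kappa)A''(-\tau),\qquad(c-\kappa)^2A''(-\tau)+\kappa^2B''(\tau)=-v .$$
So $c(c-\kappa)A''(-\tau)=-v$, and setting $\tau=0$ gives $c(c-\kappa)=1$. Hence $A''=-v$ and $B''=-v/(c^2-1)=-\sigma^2v$ near $0$. The variables $\xi$ and $\eta$ therefore have the moments of normal distributions with variances $v$ and $\sigma^2v$, and these moments determine the distributions. ∎

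We measure the distance between two cones by the Hausdorff distance between their intersections with the closed unit ball.

**Theorem 2.** *Let $d\ge4$ and $\mathbb EV_1^4<\infty$, with $V_2$ arbitrary. The following are equivalent.*

**(a)** *For every closed convex set $K$ with non-empty interior, the KL risk of $\hat q_K$ is at most $R_U$ at every $\theta\in K$.*

**(b)** *For some $\delta>0$, we have $R(K)\le R_U$ for every convex cone $K$ within distance $\delta$ of $C_1$ or $C_2$.*

**(c)** *The variables $V_1$ and $V_2$ are normal, possibly degenerate, and $\operatorname{Var}V_1/\sigma_X^2=\operatorname{Var}V_2/\sigma_Y^2$.*

**Proof.** Clearly (a) implies (b).

Assume (b). We have $K_{\alpha,\beta}\to C_1$ as $(\alpha,\beta)\to0$, and $K_\epsilon^h\to C_2$ as $\epsilon\to0$ for each $h$. So Lemmas 3 and 4 apply. Dividing the characteristic functions of $\xi$ and $\eta$ by those of $\varepsilon_1$ and $\sigma\varepsilon_2$ shows that $\lambda V_1$ and $\lambda V_2$ are normal, with variances $v-1$ and $\sigma^2(v-1)$. This is (c).

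Under (c), $X$ and $Y$ are normal with proportional covariance matrices. After subtracting known constants and applying a common linear map, they are spherical normal with a common mean. Then (a) follows from [5]. ∎

**Remark 1.** The failure is not confined to the vertex. The KL risk is the integral of $p(x-\theta)\{q_\theta\log(q_\theta/\hat q)-q_\theta+\hat q\}\ge0$, where $q_\theta=q(\cdot-\theta)$. It is therefore lower semicontinuous in $\theta$, by Fatou's lemma. If $R(K)>R_U$, the risk exceeds $R_U$ at all points of $K$ near $0$.

## 4. Worst-case risk

We now study the size of $W_d$. The lower bounds come from the thin cones
$$K_\delta=\{t:\|t_{(2)}\|\le-\delta t_1\},\qquad\delta\downarrow0 .$$
Write $t=(-s,\delta su)$, with $s>0$ and $u$ in the unit ball of $\mathbb R^{d-1}$. Under the uniform prior on $K_\delta$, the posterior density of $(s,u)$ is proportional to
$$s^{d-1}\,p_1(x_1+s)\,\phi_{d-1}(x_{(2)}-\delta su). \tag{10}$$

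### 4.1. A moment condition

**Theorem 3.** *For $d\ge2$ and arbitrary mixing distributions, $W_d<\infty$ if and only if $\mathbb E|V_1|^{d-1}<\infty$.*

**Proof.** Suppose that the moment is finite. For a unit vector $u$, we have $p(x-su)\le\mathbb E\,\phi(s-u^\top x+\lambda V_1u_1)$. Hence
$$\int_0^\infty s^{d-1}p(x-su)\,ds\le C(1+\|x\|)^{d-1}$$
uniformly in $u$.

Let $0\in K$, and let $K'$ be the intersection of $K$ with the unit ball, with volume $|K'|$. Integrate in polar coordinates. Use $p\le1$ on rays that leave $K$ within distance one, and the last bound on the others. This gives
$$\int_Kp(x-t)\,dt\le C\,|K'|\,(1+\|x\|)^{d-1},$$
with $C$ independent of $K$. By Jensen's inequality,
$$\log\int_KL_XL_Y\ge\log|K'|+\frac1{|K'|}\int_{K'}\log(L_XL_Y).$$
So (2) and (3) yield
$$R(K)\le C+(d-1)\,\mathbb E\log(1+\|X\|)-\mathbb E\log p(X)+c^2/2 .$$
The right side does not depend on $K$, and it is finite because $\mathbb E\|X\|<\infty$.

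Suppose now that the moment is infinite. Reflecting the first axis if necessary, we may assume that $\int_0^\infty s^{d-1}p_1(x_1+s)\,ds=\infty$ for all $x_1$. By Fatou's lemma, the total mass of (10) tends to infinity as $\delta\to0$, while its mass on any bounded range of $s$ stays bounded. So, for each $x$, the posterior distribution of $s$ escapes to infinity.

It follows that $\hat q_{K_\delta}(\cdot\,;x)$ gives the event $\{|y_1|\le1\}$ a probability tending to zero. Its true probability is positive, so the KL loss tends to infinity. By Fatou's lemma again, $R(K_\delta)\to\infty$. ∎

**Corollary 1.** *Let $d\ge5$ and $R_U<\infty$. Then, with no moment assumption, statements (a) and (c) of Theorem 2 are equivalent.*

**Proof.** Under (a), $W_d=R_U<\infty$, and Theorem 3 gives $\mathbb EV_1^4<\infty$. This moment is also finite under (c). In both cases Theorem 2 applies. ∎

### 4.2. Log-concave mixing

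From now on, $X$ and $Y$ are identically distributed. The mixing distribution and $\lambda$ stay fixed as $d$ grows. When $R_U$ is finite, it is the difference of the entropies of $Y-X$ and $Y$ (see [2, Section 2.3]), so
$$R_U=\tfrac d2\log2+O(1). \tag{11}$$
Put $\psi=-\log p_1$ and $H=\mathbb E\,\psi(\xi)$.

**Theorem 4.** *Let $d\ge2$, and let $X$ and $Y$ be identically distributed with a log-concave mixing density.*

**(a)** *For $0<\tau\le1/\sqrt2$,*
$$W_d\le d\log(1/\tau)+v-H+\sup_{t\in\mathbb R}\{2\psi(\mu-\tau t)-\psi(\mu-t)\}.$$
*In particular, $W_d\le d\log2+v$.*

**(b)** *We have*
$$W_d\ge\mathbb E\log\frac{\int_0^\infty s^{d-1}p_1(\xi+s)\,ds}{\int_0^\infty s^{d-1}p_1(\xi+s)\,p_1(\eta+s)\,ds}-H .$$

**Proof.** **(a)** We use Prékopa's theorem [11] that marginals of log-concave functions are log-concave. It shows that $\psi$ is convex. Also $\psi''\le1$, because $p_1(x)e^{x^2/2}$ is log-convex. For $K\ni0$, the function
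$$w_z(t_1)=\int1_K(t_1,t_{(2)})\exp\{z^\top t_{(2)}-\|t_{(2)}\|^2/2\}\,dt_{(2)}$$
is log-concave, and so is $w_z*p_1$. All logarithms below grow at most quadratically in the random variables, so they are integrable. Jensen's inequality in $\xi$ gives
$$\mathbb E\log\int_KL_X\le H+\mathbb E\log\int w_Z(t)\,e^{-\psi(\mu-t)}\,dt . \tag{12}$$

Since $\tau K\subset K$,
$$\int_KL_XL_Y\ge\tau^d\int_KL_X(\tau t)L_Y(\tau t)\,dt.$$
Let $Z^*=\tau(Z+Z')+\sqrt{1-2\tau^2}\,Z''$, with $Z''$ an independent standard normal vector. Then $Z^*$ is standard normal. The factor of $L_X(\tau t)L_Y(\tau t)$ that comes from the last $d-1$ coordinates equals
$$\mathbb E\big[\exp\{Z^{*\top}t_{(2)}-\|t_{(2)}\|^2/2\}\,\big|\,Z,Z'\big].$$
Apply Jensen's inequality, first to the logarithm and then to the convex functional $g\mapsto\log\int w_ze^g$. Replacing $Z^*$ by $Z$, which has the same distribution, we obtain
$$\begin{aligned}
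\mathbb E\log\int_KL_XL_Y&\ge d\log\tau+2H+\mathbb E\log\int w_Z(t)\,e^{-\psi(\xi-\tau t)-\psi(\eta-\tau t)}\,dt\\
&\ge d\log\tau+2H+\mathbb E\log\int w_Z(t)\,e^{-2\mathbb E\psi(\xi-\tau t)}\,dt .
\end{aligned}$$
As $\psi''\le1$, we have $2\,\mathbb E\psi(\xi-\tau t)\le2\psi(\mu-\tau t)+v$. Subtracting from (12) gives the first bound. For $\tau=1/2$, convexity shows that the supremum is at most $\psi(\mu)\le H$, which gives the second.

**(b)** All moments of $V_1$ are finite. By (10) and dominated convergence, as $\delta\to0$,
$$\hat q_{K_\delta}(y;x)\to\phi_{d-1}(y_{(2)})\,\frac{\int_0^\infty s^{d-1}p_1(x_1+s)\,p_1(y_1+s)\,ds}{\int_0^\infty s^{d-1}p_1(x_1+s)\,ds}.$$
The limit is a predictive density whose risk at $0$ is the stated bound. Fatou's lemma, applied to the nonnegative integrand of Remark 1, completes the proof. ∎

## 5. Illustrations

In the first two examples the mixing density is log-concave, and $p_1=g\,\Pi$ for an explicit $g$. Here $\Pi$ is increasing, $\Pi\le1$ and $\mathbb E\log\Pi(\xi)>-\infty$. Thus $p_1\le g$, and $p_1(\xi+s)\ge\Pi(\xi)\,g(\xi+s)$ for $s\ge0$. So the lower bound of Theorem 4(b) holds with $g$ in place of $p_1$, up to a constant independent of $d$.

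**Example 1.** (Exponential mixing) Let $V_1,V_2$ be standard exponential. Then $g(x)\propto e^{-x/\lambda}$ and $\Pi(x)=\Phi(x-1/\lambda)$. With $g$ in place of $p_1$, the ratio in Theorem 4(b) equals $2^d/g(\eta)$. Together with part (a) and (11), this gives
$$W_d=d\log2+O(1)=2R_U+O(1).$$
A single non-normal coordinate thus lets the truncated prior asymptotically double the risk, however small $\lambda>0$ is. By Theorem 4(a), no fixed log-concave mixing density gives a larger limiting ratio.

**Example 2.** (Skew-normal distributions) Let $V_1,V_2$ be standard half-normal. We show that
$$W_d=R_U+\kappa\sqrt d+O(1),\qquad\kappa=(\sqrt2-1)\sqrt{\frac{2\lambda^2}{\pi(1+\lambda^2)}} . \tag{13}$$
With $b=\sqrt{1+\lambda^2}$, we have $g(x)\propto e^{-x^2/(2b^2)}$ and $\Pi(x)=\Phi(\lambda x/b)$. Also $\mu=\lambda\sqrt{2/\pi}$, so that $\kappa=(\sqrt2-1)\mu/b$.

For the lower bound, let $\chi$ be the norm of an $N_d(0,I_d)$ vector, and put $\ell(u)=\log\mathbb Ee^{u\chi}$. With $g$ in place of $p_1$, the logarithm of the ratio in Theorem 4(b) is
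$$\frac d2\log2-\log g(\eta)+\ell\Big(-\frac\xi b\Big)-\ell\Big(-\frac{\xi+\eta}{\sqrt2\,b}\Big).$$
Jensen's inequality and Gaussian concentration for 1-Lipschitz functions [3, Theorem 5.5] give $0\le\ell(u)-u\,\mathbb E\chi\le u^2/2$. Since $\mathbb E\chi=\sqrt d+O(1)$, the expectation of the display is $\frac d2\log2+\kappa\sqrt d+O(1)$.

For the upper bound, take $2\tau^2=1-\epsilon$ in Theorem 4(a), with $0<\epsilon\le1/2$. Up to a constant, $\psi(x)=x^2/(2b^2)+\psi_0(x)$, where $\psi_0=-\log\Pi$ is positive and decreasing. The quadratic part contributes
$$\frac{\mu^2-2(2\tau-1)\mu t-\epsilon t^2}{2b^2}\le\frac{\mu^2}{2b^2}+\frac{\kappa^2}{2\epsilon}.$$
For $t\le0$, the contribution of $\psi_0$ is at most $2\psi_0(\mu)$. For $t\ge0$, it is at most $2\psi_0(\mu-t/\sqrt2)-\psi_0(\mu-t)$. This continuous function is bounded above, because it equals $-(\sqrt2-1)\mu\lambda^2t/b^2+O(\log t)$ as $t\to\infty$. Hence
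$$W_d\le\frac d2\log2-\frac d2\log(1-\epsilon)+\frac{\kappa^2}{2\epsilon}+O(1).$$
For large $d$, the choice $\epsilon=\kappa/\sqrt d$ and (11) complete the proof of (13).

**Example 3.** (Beta type II mixing) Let the mixing density be proportional to $s^{\alpha-1}(1+s)^{-\alpha-\beta}$ on $(0,\infty)$, with $\alpha,\beta>0$. The densities of $Y$ and $Y-X$ are bounded and have a moment of positive order. Their entropies are therefore finite, and so is $R_U$. By Theorem 3, $W_d=\infty$ as soon as $d\ge\max(2,\beta+1)$. For $\beta\le1$, a correct convex restriction can thus make the risk arbitrarily large in the plane.

## Concluding remarks

The theorem of [2] holds for every mixing distribution, but only for cylinders along $a$. The theorem of [5] holds for every convex set, but only for normal models. For $d\ge4$ and an observable with four moments, Theorem 2 shows that no non-normal MMN model has the property of [5], even on a neighbourhood of those cylinders. These findings concern the truncated uniform prior. They do not rule out other improvements on the MRE density over a convex set.

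We have not settled the characterization for $d\le3$, or for $d=4$ when the third moment of $V_1$ is finite and the fourth is not. Theorems 1 and 3 give partial answers for $d=2,3$.

## Appendix

**Lemma 5.** *Let $\mathbb ET^2<\infty$, let $\mathcal G$ be a $\sigma$-field, and let $N\sim N(0,1)$ be independent of $(T,\mathcal G)$. As $\epsilon\to0$,*
$$\mathbb E\log\mathbb E\{\Phi(N+\epsilon T)\mid\mathcal G,N\}=-1+\epsilon\gamma_1\,\mathbb ET+\frac{\epsilon^2\gamma_2}{4}\Big[\mathbb ET^2-2\,\mathbb E\big\{\mathbb E(T\mid\mathcal G)^2\big\}\Big]+o(\epsilon^2).$$

**Proof.** Put $u_\epsilon=\Phi(N+\epsilon T)/\Phi(N)-1$ and $\bar u_\epsilon=\mathbb E(u_\epsilon\mid\mathcal G,N)$. Let $k(u)=u-\log(1+u)$, which is convex and nonnegative. Since $\mathbb E\log\Phi(N)=-1$, the left side equals $-1+\mathbb Eu_\epsilon-\mathbb Ek(\bar u_\epsilon)$.

The functions
$$A(t)=\mathbb E\frac{\Phi(N+t)}{\Phi(N)}-1,\qquad B(t)=\mathbb E\log\Phi(N+t)+1$$
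vanish at $0$, and $A'(t)=\mathbb EM(N-t)$ and $B'(t)=\mathbb EM(N+t)$. By (1), their second derivatives are bounded and continuous, with $A''(0)=-B''(0)=\gamma_2/2$. Therefore
$$\mathbb Eu_\epsilon=\mathbb EA(\epsilon T)=\epsilon\gamma_1\mathbb ET+\tfrac14\epsilon^2\gamma_2\,\mathbb ET^2+o(\epsilon^2),$$
and
$$\epsilon^{-2}\,\mathbb Ek(u_\epsilon)=\epsilon^{-2}\,\mathbb E(A-B)(\epsilon T)\to\tfrac12\gamma_2\,\mathbb ET^2 .$$

Also $\epsilon^{-2}k(u_\epsilon)\to M(N)^2T^2/2$ pointwise. By Scheffé's lemma, this convergence holds in $L^1$. Jensen's inequality gives $0\le k(\bar u_\epsilon)\le\mathbb E\{k(u_\epsilon)\mid\mathcal G,N\}$. So $\epsilon^{-2}k(\bar u_\epsilon)$ is uniformly integrable along any sequence $\epsilon\to0$.

By conditional dominated convergence, $\bar u_\epsilon/\epsilon\to M(N)\,\mathbb E(T\mid\mathcal G)$ almost surely along that sequence. Hence $\epsilon^{-2}\,\mathbb Ek(\bar u_\epsilon)\to\frac12\gamma_2\,\mathbb E\{\mathbb E(T\mid\mathcal G)^2\}$, which gives the expansion. ∎

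**Lemma 6.** *Let $\nu$ be a finite signed measure on $\mathbb R$. Let $\Lambda\ne0$ be a positive measure on $(0,\infty)$ with $\int(\rho+\rho^{-1})\,\Lambda(d\rho)<\infty$. If $\iint g(u/\rho)\,\nu(du)\,\Lambda(d\rho)=0$ for all $g\in C_c^\infty(\mathbb R)$, then $\nu=0$.*

**Proof.** The image of $\nu\otimes\Lambda$ under $(u,\rho)\mapsto u/\rho$ vanishes, so the hypothesis extends to all bounded measurable $g$. The indicator of $\{0\}$ gives $\nu(\{0\})=0$. The choice $g(s)=|s|^{i\tau}1\{\pm s>0\}$ gives
$$\int_{\pm u>0}|u|^{i\tau}\,\nu(du)\cdot\int\rho^{-i\tau}\,\Lambda(d\rho)=0,\qquad\tau\in\mathbb R .$$
The second factor is analytic for $|\operatorname{Im}\tau|<1$ and positive at $0$, so its real zeros are isolated. The first factor is continuous and hence vanishes identically. It is the Fourier transform of the image, under $u\mapsto\log|u|$, of the restriction of $\nu$ to a half-line. Both restrictions are therefore zero. ∎
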